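# ARMA Density Estimators of Unrestricted Order: The Best MISE Attainable With a Nonrandom Autoregressive Part

Claude

*Autonomous unpublished manuscript*

An ARMA density estimator keeps $m$ sample Fourier coefficients and continues them by a stable linear recurrence of order $p\le m$. Hart showed that $p=1$ can lower the mean integrated squared error (MISE) of series estimators by a constant factor. We determine what can be gained, for densities bounded away from zero, when $m$, $p$ and the recurrence are chosen optimally but nonrandomly.

If the Fourier coefficients $\phi_j$ are regularly varying with index $-\rho$, $\rho>1/2$, the gain over the best truncated series is at most $\exp\{o(\sqrt{\log n})\}$. This bound is sharp for $\rho>1$. The gain is bounded if $p\le n^\gamma$ with $\gamma<1/(2\rho)$. If $\rho>1$ and $\sum_{j>m}(\phi_j-Kj^{-\rho})^2=O(m^{-2\rho})$ with $K\neq0$, the best MISE is

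$$n^{-1+1/(2\rho)}\exp\{-(\kappa_\rho+o(1))(\log n)^{1/3}\},\qquad \kappa_\rho^3=\frac{3\pi^2(2\rho-1)^2}{8\rho^4}.$$

The case $\rho=2$ covers positive densities on $[0,\pi]$ with $f'(0)\ne0=f'(\pi)$ and $f''$ square integrable.

*Key words and phrases.* Density estimation, Fourier series, generalized jackknife, regular variation, rational approximation.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,\pi]$, and put $\phi_j=\int_0^\pi f(x)\cos jx\,dx$. Hart (1987, 1988) estimated $\phi_1,\dots,\phi_m$ by sample means and extrapolated the remaining coefficients geometrically. The resulting estimator has the form of an ARMA spectrum with autoregressive order one. Under simple endpoint conditions it beats even the optimal window estimator of Watson (1969), by a constant factor.

Geometric extrapolation is the first of a hierarchy of convergence accelerators, and it is natural to ask what the whole hierarchy can do. We therefore allow any order $p\le m$. As in the comparisons of Hart and Watson, the smoothing parameters may depend on $n$ and $f$ but not on the data. Rational functions approximate endpoint singularities very efficiently (Newman 1964), so one might expect a better power of $n$. We show that for regularly varying coefficients and $\inf f>0$ this never happens. For nearly algebraic coefficients we find the logarithm of the best possible gain, including its constant.

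Hart and Gray (1985) studied ARMA approximation of densities without sampling error, and Parzen (1979) and Carmichael (1984) considered purely autoregressive estimators. Outside density estimation, Demanet and Townsend (2019) analyzed polynomial extrapolation of noisy analytic functions. Costin, Dunne and Meynig (2022) studied the order at which noise destroys a Padé approximant, and Zhang (2026) bounded the growth of sparse Fourier sums beyond an observation window. The use of long filters to reproduce a few exponentials with little noise is developed in Ostrovskii (2024), following Juditsky and Nemirovski. To our knowledge, the best balance of bias and variance over all recurrences has not been determined before.

Several of our tools come from rational approximation. The kernel (3.2) and its integral go back to Newman (1964). Blaschke products are a standard device for bounding the error in approximating Markov functions; see Baratchart, Stahl and Wielonsky (2001). Our construction uses orthogonality with a varying weight, as in Gonchar and López Lagomasino (1978), and the tapered node density described by Trefethen, Nakatsukasa and Weideman (2021). In that literature accuracy is limited by the degree. Here it is limited by the variance, which leads to a different extremal problem.

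Section 2 defines the estimators and Section 3 gives general bounds on their variance and bias. Regularly varying coefficients are treated in Section 4 and nearly algebraic ones in Section 5. Section 6 applies the results under Hart's endpoint conditions, and Section 7 discusses their scope.

## 2. The Estimators

Let $\hat\phi_j=n^{-1}\sum_{i=1}^n\cos jX_i$. Choose $m\ge1$ and a real polynomial

$$a(z)=\sum_{l=0}^p a_lz^l=\prod_{i=1}^p(1-\alpha_iz),\qquad |\alpha_i|<1,\quad 0\le p\le m.$$

For a sequence $y$, let $Ey$ be the sequence that agrees with $y$ for $1\le j\le m$ and satisfies $\sum_l a_l(Ey)_{j-l}=0$ for $j>m$. The estimator is

$$\hat f_n(x;m,a)=\pi^{-1}\Big(1+2\sum_{j\ge1}(E\hat\phi)_j\cos jx\Big).\tag{2.1}$$

For $a=1$ this is the truncated series estimator, and for $a(z)=1-\alpha z$ it is Hart's estimator. With $\hat F_k(x)=\sum_{j=1}^k\hat\phi_je^{ijx}$, the sum in (2.1) is the real part of

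$$\sum_{l=0}^pa_le^{ilx}\hat F_{m-l}(x)\Big/a(e^{ix}).$$

This is a generalized jackknife of order $p$ (Schucany, Gray and Owen 1971), and it has the form of the $e_p$-transform of Shanks (1955).

Write $J(m,a)$ for the MISE of (2.1). Let $J_n(p)$ be its infimum over all pairs $(m,a)$ as above with $\deg a\le p$, and let

$$J_n^*=\inf_pJ_n(p).$$

Thus $J_n(0)$ is the MISE of the best truncated series.

We identify a sequence $g$ with the function $g(z)=\sum_{j\ge1}g_jz^{j-1}$. Its $\ell^2$ norm $\|g\|$ is then its normalized $L^2$ norm on the unit circle. If $[\,\cdot\,]_{<m}$ and $[\,\cdot\,]_{\ge m}$ select powers of $z$, then

$$Ey=[ay]_{<m}/a,\qquad y-Ey=[ay]_{\ge m}/a.\tag{2.2}$$

The range of $E$ therefore consists of the functions $b/a$ with $\deg b<m$. For the geometric sequence $\chi_x=(x^{j-1})_{j\ge1}$, $0<x<1$, formula (2.2) gives

$$(\chi_x-E\chi_x)(z)=\frac{z^m\,x^ma(1/x)}{(1-xz)\,a(z)}.\tag{2.3}$$

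Throughout, $\beta=\rho-1/2$. The letters $c$ and $C$ denote positive constants that may depend on $\rho$ and $f$. We shall use the representation

$$j^{-\rho}=\int_0^1x^{j-1}d\mu(x),\qquad d\mu(x)=\Gamma(\rho)^{-1}(\log 1/x)^{\rho-1}dx.\tag{2.4}$$

## 3. Mean Integrated Squared Error of $\hat f_n(\cdot;m,a)$

Regard $E$ as a matrix with $m$ columns, and let $T$ consist of its rows $j>m$. Let $V=m+\|T\|_{HS}^2$ be the sum of the squared entries of $E$.

**Lemma 1.** *For square integrable $f$,*

$$(\inf f)\,V/n\ \le\ J(m,a)-(2/\pi)\|E\phi-\phi\|^2\ \le\ (\sup f)\,V/n.$$

Proof: By Parseval's identity, the middle expression equals $(2/\pi)\sum_j\operatorname{var}(E\hat\phi)_j$. For a real vector $w$,

$$\operatorname{var}\Big(\sum_lw_l\cos lX_1\Big)=\min_t\int_0^\pi\Big(\sum_lw_l\cos lx-t\Big)^2f(x)\,dx.$$

This lies between $(\pi/2)\|w\|^2\inf f$ and $(\pi/2)\|w\|^2\sup f$. Apply these bounds to each row of $E$. ∎

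The variance and the bias are linked through a single function. For an integer $M\ge\max(m,2)$, define

$$x_M(u)=\frac{M-e^{-u}}{M+e^{-u}},\qquad B(z)=\prod_{i=1}^p\frac{z-\alpha_i}{1-\alpha_iz},\qquad G(u)=-\log|B(x_M(u))|.$$

Since $a$ is real, $B$ is a Blaschke product with real coefficients, and $G\ge0$. Put $s_i=M(1-\alpha_i)/(1+\alpha_i)$, so that $\operatorname{Re}s_i>0$. With $t=e^{-u}$ and $x=x_M(u)$,

$$\frac{x-\alpha_i}{1-\alpha_ix}=\frac{s_i-t}{s_i+t},\qquad 1-\alpha_ix=\frac{2M(s_i+t)}{(M+s_i)(M+t)}.\tag{3.1}$$

Writing $v_i=-\log|s_i|$, we obtain

$$G(u)\le\sum_iH(u-v_i),\qquad H(y)=\log\coth(|y|/2)=2\sum_{k\text{ odd}}\frac{e^{-k|y|}}k,\tag{3.2}$$

with equality when the $\alpha_i$ are real. The series shows that $\int_0^\infty H=\pi^2/4$, and that $H(y)\le Ce^{-|y|}$ for $|y|\ge1$.

The next lemma says that a moderate variance keeps $G$ small.

**Lemma 2.** *For $0<\varepsilon<1$ there are positive $u_0$ and $M_0$, depending only on $\varepsilon$, such that the following hold whenever $M\ge M_0$ and $V\le M$.*

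*(i) With $U=(\log M)^{2/3}$,*
$$\int_{u_0}^U(u-u_0)G(u)\,du\le(\pi^2/4+\varepsilon)\log M.$$

*(ii) If $p\le M^{1-\varepsilon}$, then $\int_0^1G(u)\,du\le\pi^2/\varepsilon+1$.*

Proof: We may assume $p\ge1$. Note that $p\le m\le M$. Fix $0<\delta\le1$ and $\bar p\ge p$, and order the roots so that $d_i=|s_i|+\delta$ is nondecreasing.

For $1\le k\le p$, the function

$$g(z)=z^{m-p+k-1}\prod_{i\le k}(1-\alpha_iz)^{-1}$$

is in the range of $E$, acting on complex vectors. At most $p$ of its first $m$ coefficients are nonzero, and each has modulus at most $\binom{p-1}{k-1}$. Hence

$$\|g\|\le M^{1/2}\bar p^{\,k-1/2}/(k-1)!.$$

At $x=(M-\delta)/(M+\delta)$ we have $x^M\ge1/9$ and $1-x^2\ge\delta/M$. Also $|1-\alpha_ix|\le2d_i/M$ by (3.1). Using $\|g\|\ge(1-x^2)^{1/2}|g(x)|$ and $(k-1)!\ge2^{-k}k!$, we find

$$k!\prod_{i\le k}\frac M{4\bar pd_i}\le e^\Lambda,\qquad\text{where }e^\Lambda=9M(\bar p\delta)^{-1/2}.\tag{3.3}$$

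Since $k!\ge(k/e)^k$, it follows that

$$d_k\ge\frac{kM}{4e\bar p}\,e^{-\Lambda/k}.\tag{3.4}$$

For (i), take $\bar p=M$ and $\delta=e^{-U}$, so that $\Lambda=(1/2+o(1))\log M$. Apply (3.3) to the roots with $4d_i<1$, and (3.4) to $k\ge\Lambda$. This gives

$$\sum_i\log^+\frac1{4d_i}\le\Lambda,\qquad\sum_i\min(1,1/d_i)\le C\log M.\tag{3.5}$$

Let $I_i=\int_{u_0}^U(u-u_0)H(u-v_i)\,du$. Suppose first that $v_i\ge u_0/2$, and put $w=\min(v_i,U)$. For $u\le U$ we have $u-u_0\le(w-u_0/2)+|u-v_i|$. If $u_0$ is large, then

$$I_i\le\frac{\pi^2}2(w-u_0/2)+C\le\frac{\pi^2}2(w-\log8)\le\frac{\pi^2}2\log^+\frac1{4d_i},$$

because $d_i\le2e^{-w}$. If instead $v_i<u_0/2$, then $d_i\le2e^{-v_i}$ and

$$I_i\le Ce^{v_i-u_0}\le Ce^{-u_0/2}\min(1,1/d_i).$$

By (3.2) and (3.5), the integral in (i) is at most $\pi^2\Lambda/2+Ce^{-u_0/2}\log M$, with $C$ absolute. This proves (i).

For (ii), take $\bar p=M^{1-\varepsilon}$ and $\delta=1$. For $k\ge2/\varepsilon$ and large $M$, (3.4) gives $|s_k|\ge ckM^{\varepsilon/2}$. These roots together contribute $O(M^{-\varepsilon/2}\log M)$ to $\int_0^1G$. Each of the others contributes at most $\pi^2/2$. ∎

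A small bias, on the other hand, forces $G$ to be large.

**Lemma 3.** *Let $\rho>1/2$ and $u\ge0$, and let $M'$ be an integer with $M\le M'\le2Me^u$. Every real $g$ in the range of $E$ satisfies*

$$\exp\Big(-2\int_u^{u+1}G\Big)\le C\,(Me^u)^\beta\Big(\sum_{j>M'}(g_j-j^{-\rho})^2\Big)^{1/2}.$$

Proof: Put $Q=Me^u$, $y=x_M(u)$ and $h(z)=z^{M'}B(z)^2/(1-yz)$. Then $h_j=0$ for $j\le M'$, and $\|h\|=(1-y^2)^{-1/2}\le Q^{1/2}$.

Write $g=b/a$. Since $B(z)=z^pa(1/z)/a(z)$, on the unit circle we have

$$\overline{g(z)}h(z)=\frac{z^{M'+p}\,b(1/z)B(z)}{a(z)(1-yz)}.$$

The right side is analytic in the closed disc and vanishes at $0$. Thus $h$ is orthogonal to $g$, and (2.4) yields

$$\int_0^1h\,d\mu=\sum_{j>M'}h_j(j^{-\rho}-g_j)\le Q^{1/2}\Big(\sum_{j>M'}(g_j-j^{-\rho})^2\Big)^{1/2}.$$

The function $h$ is nonnegative on $(0,1)$. For $x=x_M(w)$ with $u\le w\le u+1$, we have $x^{M'}\ge1/81$, $1-xy\le4/Q$ and $d\mu\ge cQ^{-\rho}dw$. Hence

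$$\int_0^1 h\,d\mu\ge cQ^{1-\rho}\int_u^{u+1}e^{-2G(w)}dw.$$

Jensen's inequality completes the proof. ∎

For upper bounds we need recurrences that have prescribed roots near $1$ and controlled variance. Let $m$ be large and $1\le N\le\log m$. Set

$$R=(\log m)^3,\qquad r=1-R/m,\qquad\ell=\lfloor m/(2N)\rfloor,\qquad W(z)=\Big(\frac{1-(rz)^\ell}{1-rz}\Big)^N.$$

Given $\alpha_1,\dots,\alpha_N\in[r,1)$, define

$$a(z)=W(z)\prod_{i=1}^N(1-\alpha_iz),\qquad\Theta=\prod_{i=1}^N\frac{1-r}{1-\alpha_i}.\tag{3.6}$$

This polynomial has degree $N\ell\le m/2$ and no zeros in the closed disc. Note that $r^\ell\le m^{-2}$.

**Lemma 4.** *For large $m$, the polynomial (3.6) satisfies $|a|\ge1/(2\Theta)$ on the unit circle, and $\|T\|_{HS}^2\le CN\Theta^2$. For every real square summable sequence $y$,*

$$\|Ey-y\|\le(1+\|T\|_{HS})\Big(\sum_{j>m/2}y_j^2\Big)^{1/2}.\tag{3.7}$$

Proof: Write $a(z)=\omega(z)(1-(rz)^\ell)^N$, where $\omega(z)=\prod_i(1-\alpha_iz)/(1-rz)$. On the circle, the modulus of each factor of $\omega$ lies between its values at $1$ and $-1$. Hence $\Theta^{-1}\le|\omega|\le r^{-N}\le2$. Also $|(1-(rz)^\ell)^N-1|\le2Nm^{-2}$, which proves the first claim.

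Applying (2.2) to each unit vector now gives

$$\|T\|_{HS}^2\le4\Theta^2\sum_lla_l^2.$$

Write $\omega(z)=\sum_l\omega_lz^l$. Unless it is constant, $\omega$ maps the unit disc at most $N$-to-one into the disc of radius $2$. The area formula therefore gives

$$\sum_ll\omega_l^2=\pi^{-1}\iint_{|z|<1}|\omega'|^2\le4N.$$

Consequently $\sum_lla_l^2\le8N+2m\|a-\omega\|^2\le9N$.

Finally, (3.7) holds because $Ty$ involves only the $y_j$ with $m/2<j\le m$. ∎

If $y$ is a mixture of the $\chi_x$ with $0\le x\le r$ and total mass at most one, then

$$\sum_{j>m/2}y_j^2\le Cme^{-R},\tag{3.8}$$

which is smaller than every power of $m$.

## 4. Densities With Regularly Varying Coefficients

We first work under regular variation alone, which is the setting of Section 5 of Hart (1987).

**Theorem 1.** *Suppose $\inf f>0$, and suppose $\phi_j$ or $-\phi_j$ is regularly varying with index $-\rho$, $\rho>1/2$. Then:*

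*(i) $\log\{J_n(0)/J_n^*\}=o(\sqrt{\log n})$;*

*(ii) $J_n(0)/J_n(p_n)$ is bounded if $p_n\le n^\gamma$ for some $\gamma<1/(2\rho)$.*

Proof: Let $\tau(M)=\sum_{j>M}\phi_j^2$. The uniform convergence theorem and Potter's bounds (Bingham, Goldie and Teugels 1987, Theorems 1.5.2 and 1.5.6) give, by dominated convergence,

$$\sum_{j>M}\big(\phi_j/\phi_M-(j/M)^{-\rho}\big)^2=o(M),\qquad\tau(M)\sim\frac{M\phi_M^2}{2\rho-1}.\tag{4.1}$$

Let $M_n$ be the least $M$ with $\tau(M)\le M/n$. Then $\tau(M_n)\sim M_n/n$, $\log M_n\sim(\log n)/(2\rho)$, and $J_n(0)\le2M_n/n$.

If either assertion fails, then along a subsequence there are estimators with

$$J(m,a)\le e^{-D}M_n/n,\qquad D=D_n\to\infty.$$

If (i) fails we may take $D=\eta\sqrt{\log n}$ for some $\eta>0$. If (ii) fails we may take $D\le\sqrt{\log n}$ and $\deg a\le n^\gamma$.

Put $M=\lceil e^{-D}M_n/\inf f\rceil$. Then $\log M\sim(\log n)/(2\rho)$, and Lemma 1 gives

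$$V\le M,\qquad\|E\phi-\phi\|^2=o(\tau(M_n)).$$

For $0\le u\le D/2$, let $M'=\lceil Me^u\rceil$. Eventually $M'\le M_n$, so $\|E\phi-\phi\|^2=o(\tau(M'))$ uniformly in $u$. By (4.1), the sequence $g=E\phi/(M'^\rho\phi_{M'})$ satisfies

$$\sum_{j>M'}(g_j-j^{-\rho})^2=o(M'^{-2\beta}),$$

again uniformly. Lemma 3 now shows that

$$\inf_{0\le u\le D/2}\int_u^{u+1}G\to\infty.\tag{4.2}$$

In case (ii), $\deg a\le M^{1-\varepsilon}$ for some fixed $\varepsilon>0$, so (4.2) contradicts Lemma 2(ii). In case (i), (4.2) implies $D^{-2}\int_{u_0}^U(u-u_0)G(u)\,du\to\infty$. Since $D^2$ has the order of $\log M$, this contradicts Lemma 2(i). ∎

Thus no order improves the exponent of $n$, and an unbounded gain requires an order that is almost as large as the usual truncation point $M_n$. The next theorem shows that the bound in (i) cannot be improved.

**Theorem 2.** *Let $\rho>1$ and $0<\varepsilon_n\to0$. There is a continuous positive density with $\phi_j\sim Kj^{-\rho}$, $K>0$, such that*

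$$J_n(0)/J_n^*\ge\exp(\varepsilon_n\sqrt{\log n})\quad\text{for all large }n.$$

Proof: Choose nondecreasing positive integers $b_i\to\infty$ that grow so slowly that $b_i\le1+\sqrt i$ and $b_{\lceil\log n\rceil}\varepsilon_n^2\to0$. In the variable $-\log(1-x)$, divide each interval $[i,i+1)$, $i\ge0$, into $b_i$ equal cells. Move the $\mu$-mass of each cell to its left endpoint, and call the resulting measure $\mu'$. Let

$$\phi_j=K\int x^{j-1}d\mu',\qquad K^{-1}=4\sum_jj^{-\rho}.$$

Since $0\le\phi_j\le Kj^{-\rho}$, these are the coefficients of a continuous density with $1/2\le\pi f\le3/2$. For any $\eta>0$, points $x$ sufficiently near $1$ are moved no lower than $x^{1+\eta}$. By (2.4), $\liminf j^\rho\phi_j\ge K(1+\eta)^{-\rho}$. Hence $\phi_j\sim Kj^{-\rho}$.

Put

$$b=b_{\lceil\log n\rceil},\qquad D=\Big(\frac{\log n}{64\rho b}\Big)^{1/2},\qquad m=\lfloor n^{1/(2\rho)}e^{-\beta D/\rho}\rfloor.$$

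In (3.6), let the $\alpha_i$ be the atoms of $\mu'$ in $[r,1-e^{-D}/m]$. Since $\log R=o(D)$, for large $n$ their number satisfies $1\le N\le2bD\le\log m$. Moreover,

$$\log\Theta\le N(D+\log R)\le4bD^2\le\tfrac14\log m.$$

Lemma 4 gives $V\le2m$.

By (2.3), the chosen atoms contribute no bias. For an atom $x>1-e^{-D}/m$,

$$|x^ma(1/x)|\le\prod_i\frac{x-\alpha_i}{x-r}\le\Theta^{-1},$$

so $\|\chi_x-E\chi_x\|\le2(1-x)^{-1/2}$. These atoms together contribute at most $Cm^{-\beta}e^{-\beta D}$ to $\|E\phi-\phi\|$. The atoms below $r$ contribute a smaller order, by (3.7) and (3.8).

Lemma 1 now gives $J_n^*\le Cn^{-1+1/(2\rho)}e^{-\beta D/\rho}$. It also gives $J_n(0)\ge cn^{-1+1/(2\rho)}$. The result follows because $D\to\infty$ and $D/(\varepsilon_n\sqrt{\log n})\to\infty$. ∎

## 5. Densities With Nearly Algebraic Coefficients

The coefficients in Theorem 2 were built from unusually few exponentials. We now suppose that, for some $K\ne0$ and $\rho>1$,

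$$\sum_{j>m}(\phi_j-Kj^{-\rho})^2=O(m^{-2\rho}).\tag{5.1}$$

The $\phi_j$ are then absolutely summable, so $f$ is bounded.

The following heuristic explains the cube root in the answer. To reduce the bias by a factor $e^{-L}$, one needs about $(L-\beta v)/\pi^2$ roots per unit of $v$ at distance $e^{-v}/m$ from $1$. Each such root multiplies the noise by about $e^v$. The logarithm of the noise amplification is then about $L^3/(6\pi^2\beta^2)$, and one can afford $\frac12\log m$. The next lemma constructs a recurrence that achieves this balance.

**Lemma 5.** *Let $\rho>1$, and define $L$ by*

$$L^3=3\pi^2\beta^2\{\log m-(\log m)^{3/4}\}.$$

*For large $m$ there is a polynomial of the form (3.6), depending only on $m$ and $\rho$, such that $V\le2m$ and, under (5.1),*

$$\|E\phi-\phi\|\le m^{-\beta}e^{-L+o(L)}.$$

Proof: *Step 1: auxiliary points.* Put $A=2\log L$ and

$$\lambda(v)=\pi^{-2}(L+2\beta A-\beta v),\qquad-2A\le v\le L/\beta+2A.$$

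Let $k=\lfloor\int\lambda\rfloor=O(L^2)$. In this proof, $v_1<\dots<v_k$ are defined by $\int_{-2A}^{v_j}\lambda=j$. Set

$$\xi_j=x_m(v_j),\qquad B_\xi(x)=\prod_{j=1}^k\frac{x-\xi_j}{1-\xi_jx}.$$

Since $1-\xi_j\le2L^4/m$, all the $\xi_j$ lie in $(r,1)$. Since $v_j\le\int_{v_j}^{v_{j+1}}v\lambda(v)\,dv$ for $j<k$,

$$\sum_jv_j\le\frac{L^3}{6\pi^2\beta^2}+O(L^2\log L).\tag{5.2}$$

Let $-A\le u\le L/\beta$, and put $h=\pi^2/(L+\beta A-\beta u)$, which tends to $0$ uniformly in $u$. On $[u-A,u+A]$ we have $\lambda\ge1/h$, so each subinterval $(y,y+h]$ contains some $v_j$. The equality case of (3.2) and the monotonicity of $H$ give, uniformly in $u$,

$$-\log B_\xi(x_m(u))^2\ge4\sum_{1\le i\le A/h}H(ih)\ge\frac4h\int_h^AH\ge L-\beta u-o(L).$$

For $x=x_m(u)\in[r,1)$ we have $x^m\le\exp(-e^{-u})$ and $(1-x)^{-1/2}d\mu\le Cm^{-\beta}e^{-\beta u}du$. Use the preceding bound on $[-A,L/\beta]$, and $|B_\xi|\le1$ elsewhere. Since $e^A=L^2$, the result is

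$$\int_r^1x^mB_\xi(x)^2(1-x)^{-1/2}d\mu\le m^{-\beta}e^{-L+o(L)}.\tag{5.3}$$

*Step 2: the recurrence.* Take $N=2k$, which determines $W$. On $[r,1]$ define

$$w(x)=x^{m-N}W(1/x)=x^m\Big(\frac{1-(r/x)^\ell}{x-r}\Big)^N,\qquad\Omega(x)=\prod_j(1-\xi_jx)^2,\qquad d\nu=\frac w\Omega\,d\mu.$$

Let $P$ be the monic orthogonal polynomial of degree $N$ for the positive measure $\nu$. Its zeros $\alpha_1,\dots,\alpha_N$ are simple and lie in $(r,1)$. We use them in (3.6), so that $x^ma(1/x)=w(x)P(x)$.

By Gaussian quadrature (Szegő 1975, Sections 3.3 and 3.4), there are weights $\nu_i>0$ such that

$$\mathcal E(F)=\int F\,d\nu-\sum_i\nu_iF(\alpha_i)$$

vanishes for polynomials $F$ of degree less than $2N$. For $\zeta\notin[r,1)$, put $S(\zeta)=\mathcal E(1/(\zeta-x))$. The value $\zeta=1$ is allowed because $\rho>1$. For every polynomial $Q$ of degree at most $2N$,

$$\mathcal E\big(Q(x)/(\zeta-x)\big)=Q(\zeta)S(\zeta).\tag{5.4}$$

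Taking $Q=P$ and $Q=P^2$ gives

$$P(\zeta)S(\zeta)=\int\frac{P\,d\nu}{\zeta-x},\qquad P(\zeta)^2S(\zeta)=\int\frac{P^2\,d\nu}{\zeta-x}.\tag{5.5}$$

In particular, $S(\sigma)>0$ for real $\sigma\ge1$.

We shall also take $Q=q^2$, where $q(x)=(x-r)^k\prod_j(x-\xi_j)$. The definition of $\nu$ shows that

$$q^2\,d\nu\le x^mB_\xi^2\,d\mu.\tag{5.6}$$

*Step 3: the variance.* By (5.4) and (5.6),

$$q(1)^2S(1)\le\int\frac{q^2d\nu}{1-x}\le\sum_{j>m}j^{-\rho}\le Cm^{1-\rho}.$$

On $I=[1-2/m,1-1/m]$ we have

$$w\ge c(1-r)^{-N},\qquad\Omega\le\{2(1-r)\}^N,\qquad\frac{d\mu}{1-x}\ge cm^{2-\rho}dx.$$

For any real $\alpha$, the mean of $\log|x-\alpha|$ over $I$ is at least $-\log(2em)$. By Jensen's inequality, the mean of $P^2$ over $I$ is at least $(2em)^{-2N}$. Hence (5.5) gives

$$P(1)^2S(1)\ge cm^{1-\rho}(8e^2R^2)^{-N}.$$

Now $\Theta=(1-r)^N/P(1)$, $q(1)^2=(1-r)^N\prod_j(1-\xi_j)^2$, and $1-\xi_j\ge e^{-v_j}/m$. Dividing the two bounds that involve $S(1)$, we obtain

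$$\Theta^2\le C(8e^2R^3)^N\exp\Big(2\sum_jv_j\Big).$$

By (5.2) and Lemma 4,

$$\log\|T\|_{HS}^2\le\log m-(\log m)^{3/4}+O\big((\log m)^{2/3}\log\log m\big).$$

Thus $\|T\|_{HS}^2\le me^{-2L}$ for large $m$, and $V\le2m$.

*Step 4: the bias.* Let $\psi=\int_r^1\chi_x\,d\mu(x)$. Take $|z|=1$, $z\ne1$, and $\zeta=1/z$. By (2.3),

$$|(\psi-E\psi)(z)|=\frac1{|W(z)P(\zeta)|}\Big|\int\frac{P\,\Omega\,d\nu}{\zeta-x}\Big|=\frac{|\Omega(\zeta)S(\zeta)|}{|W(z)|}.$$

The second equality uses (5.5) and the orthogonality of $P$ to $(\Omega(x)-\Omega(\zeta))/(\zeta-x)$, a polynomial of degree less than $N$.

We have $|q(\zeta)|^2=|\zeta-r|^N|\Omega(\zeta)|$ and $|W(z)||\zeta-r|^N=|1-(rz)^\ell|^N\ge1/2$. Therefore

$$|(\psi-E\psi)(z)|\le2|q(\zeta)^2S(\zeta)|.$$

Put $\sigma=1+|\zeta-1|$. For $0\le x\le1$,

$$|\zeta-x|\le\sigma-x\le3|\zeta-x|.$$

Since $S(\sigma)>0$, (5.4) shows that the quadrature sum for $q^2/(\sigma-x)$ is at most its integral. Applying (5.4) at $\zeta$, we conclude that

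$$|q(\zeta)^2S(\zeta)|\le3\int\frac{q^2d\nu}{\sigma-x}+3\sum_i\frac{\nu_iq(\alpha_i)^2}{\sigma-\alpha_i}\le6\int\frac{q^2d\nu}{|\zeta-x|}.$$

As a function of $\zeta$, $1/|\zeta-x|$ has $L^2$ norm $(1-x^2)^{-1/2}$. Minkowski's inequality, (5.6) and (5.3) now yield

$$\|\psi-E\psi\|\le m^{-\beta}e^{-L+o(L)}.$$

Finally, let $y=\phi-K\psi$. By (5.1) and (3.8), $\sum_{j>m/2}y_j^2=O(m^{-2\rho})$. By (3.7) and Step 3, $\|Ey-y\|=O(m^{-\beta}e^{-L})$. ∎

Lemmas 2 and 3 show that no recurrence does essentially better. This is our main result.

**Theorem 3.** *Suppose $\inf f>0$, and suppose (5.1) holds with $K\ne0$ and $\rho>1$. Then*

$$J_n^*=n^{-1+1/(2\rho)}\exp\{-(\kappa_\rho+o(1))(\log n)^{1/3}\},\qquad\kappa_\rho=\Big(\frac{3\pi^2(2\rho-1)^2}{8\rho^4}\Big)^{1/3}.$$

*The same expression gives the MISE of a sequence of estimators (2.1) in which $(m,a)$ depends only on $n$ and $\rho$.*

Proof: For the upper bound, apply Lemma 5 with

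$$m=\lfloor n^{1/(2\rho)}\exp\{-\kappa_\rho(\log n)^{1/3}\}\rfloor.$$

Since $\rho^3\kappa_\rho^3=3\pi^2\beta^2/(2\rho)$, we have $L\sim\rho\kappa_\rho(\log n)^{1/3}$. Lemma 1 gives

$$J(m,a)\le Cm/n+m^{1-2\rho}e^{-2L+o(L)}\le(m/n)e^{o(L)},$$

as required.

For the lower bound, fix $\kappa>0$ and suppose that along a subsequence there are estimators with

$$J(m,a)\le n^{-1+1/(2\rho)}e^{-L/\rho},\qquad\text{where now }L=\rho\kappa(\log n)^{1/3}.$$

We must show that $\kappa\le\kappa_\rho$. Put $M=\lceil n^{1/(2\rho)}e^{-L/\rho}/\inf f\rceil$. By Lemma 1,

$$V\le M,\qquad\|E\phi-\phi\|\le CM^{-\beta}e^{-L}.$$

Because $M^{-1/2}=o(e^{-L})$, condition (5.1) shows that $g=E\phi/K$ satisfies

$$\sum_{j>M}(g_j-j^{-\rho})^2\le CM^{-2\beta}e^{-2L}.$$

Lemma 3, with $M'=M$, then gives

$$\int_u^{u+1}G\ge\tfrac12(L-\beta u)-C\qquad(u\ge0).$$

Fix $\varepsilon\in(0,1)$ and take $u_0$ from Lemma 2. Apply the last inequality at $u=u_0+i$, multiply by $i$, and sum over the integers $0\le i\le L/\beta$. Since $G\ge0$ and $L=o(U)$,

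$$(1+o(1))\frac{L^3}{12\beta^2}\le\int_{u_0}^U(u-u_0)G(u)\,du\le\Big(\frac{\pi^2}4+\varepsilon\Big)\log M.$$

Now $\log M\sim(\log n)/(2\rho)$ and $\varepsilon$ is arbitrary. Hence $\rho^3\kappa^3\le3\pi^2\beta^2/(2\rho)$, that is, $\kappa\le\kappa_\rho$. ∎

## 6. Densities With One Rough Endpoint

Condition (5.1) requires no more smoothness than Hart (1987, Theorem 6) assumed for order one.

**Corollary 1.** *Let $k\ge1$. Suppose $f$ is positive on $[0,\pi]$, $f^{(2k-1)}$ is absolutely continuous, and $f^{(2k)}$ is square integrable. Suppose the odd derivatives of order less than $2k-1$ vanish at both endpoints, and $f^{(2k-1)}$ vanishes at exactly one endpoint. Then*

$$J_n^*=n^{-1+1/(4k)}\exp\{-(\kappa_{2k}+o(1))(\log n)^{1/3}\}.$$

*If $p_n\le n^\gamma$ with $\gamma<1/(4k)$, then $J_n(p_n)$ has exact order $n^{-1+1/(4k)}$.*

Proof: Replacing $x$ by $\pi-x$ and $a(z)$ by $a(-z)$ leaves the MISE unchanged, so we may assume $f^{(2k-1)}(0)\ne0$. As in Hart's proof, integration by parts gives

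$$\phi_j=(-1)^kj^{-2k}\Big\{f^{(2k-1)}(0)+\int_0^\pi f^{(2k)}(x)\cos jx\,dx\Big\}.$$

The integrals are square summable by Bessel's inequality. Thus (5.1) holds with $\rho=2k$, and $\phi_j\sim Kj^{-2k}$. By Lemma 1, $J_n(0)$ has exact order $n^{-1+1/(4k)}$. Now apply Theorems 3 and 1(ii). ∎

The case $k=1$ includes the wrapped exponential density of Hart's simulation study. The optimal window estimator then has MISE of order $n^{-3/4}$, and Hart's estimator attains about 77% of that MISE (Hart 1987, Table 1). Orders up to $n^\gamma$, $\gamma<1/4$, can change only the constant. The optimum over all orders is

$$n^{-3/4}\exp\{-(\kappa_2+o(1))(\log n)^{1/3}\},\qquad\kappa_2=(27\pi^2/128)^{1/3}\approx1.28.$$

## 7. Concluding Remarks

Under the conditions of Corollary 1, higher orders turn Hart's constant advantage over window estimators into an unbounded one, but they cannot gain a power of $n$. The recurrence in Lemma 5 has order about $m/2$. Only $O((\log n)^{2/3})$ of its roots are used to approximate the tail of the Fourier series. The rest average out the noise in the sample coefficients.

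The lower bounds concern extrapolation by a nonrandom recurrence. They are not minimax bounds for the estimation problem: when $k=1$ in Corollary 1, boundary-corrected kernel estimators attain the rate $n^{-4/5}$. Nor do they cover recurrences selected from the data, or rational estimators that need not match the first $m$ sample coefficients. Finally, $(\log n)^{1/3}$ grows very slowly, and we make no claim that the construction is advantageous in moderate samples.
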